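\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Secure Broadcasting with Independent Secret Keys: A Short Proof for Degraded and Less Noisy Discrete Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common message is to be sent over a discrete memoryless broadcast channel to two receivers and kept strongly secret from an eavesdropper. Each receiver shares its own independent key, of unrestricted rate, with the transmitter. Schaefer, Khisti, and Poor determined the secrecy capacity for degraded channels in which the eavesdropper is the strongest receiver, the weakest, or in the middle. A shorter proof of these three results is given. In the middle case, the original code mixes one-time pads with wiretap coding after splitting the message and both keys. It is shown that no pad and no message splitting are needed: the keys merely index a codebook, and each receiver decodes a point-to-point code. The same code serves when the eavesdropper is weakest. All three converses follow from one three-line inequality. The proof requires only that the channels be ordered in the less noisy sense, and in the middle case it also gives a capacity formula without a sum-rate term.
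\end{abstract}

\section{Introduction}
\label{sec:introduction}

Information theory offers two resources for hiding a message. One is a shared key, which Shannon \cite{Shannon49} analyzed in the form of the \emph{one-time pad}. The other is the noise of the eavesdropper's channel, which Wyner \cite{Wyner75} exploited by randomized \emph{wiretap coding}. For a single legitimate receiver, their joint use is well understood \cite{Yamamoto97,KangLiu10}.

Schaefer, Khisti, and Poor \cite{SKP18}, following the conference papers \cite{SK14,SKP15}, studied the \emph{broadcast channel (BC) with independent secret keys}. Two receivers want the same message but hold different keys, so that the key of one is interference to the other. A noiseless problem of this kind with many receivers was later treated in \cite{Sun20}. The main result of \cite{SKP18} is the secrecy capacity of degraded discrete memoryless channels with unrestricted key rates, for each of the three positions of the eavesdropper \cite[Theorems 3, 6, and 8]{SKP18}. For the weakest eavesdropper it is extended there to less noisy channels \cite[Theorem 7]{SKP18}. We know of no later proof of these results.

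The hardest case has the eavesdropper between the two receivers. There, \cite{SKP18} splits the message and both keys, forms two ciphertexts, embeds them in a superposition wiretap code, and applies Fourier--Motzkin elimination to five rate constraints. The weakest eavesdropper is handled by another code and a minimax lemma. Each of the four theorems has its own converse.

In this paper we prove all four theorems, with strong secrecy and with the same cardinality bounds, from two observations.

The first is that \emph{the satellite of a superposition code can be selected by the key of receiver 1 alone}. That receiver then sees one codeword per cloud, which is an ordinary random code. Receiver 2 looks only at the cloud centers, which form another ordinary random code. Nobody decodes the satellite index, so it costs no message rate. The achievable rates for the middle and the weakest eavesdropper can be read off at once.

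The second is that \emph{the cost of secrecy can be charged to receiver 1 alone}. If its channel is less noisy than the eavesdropper's, that channel must carry the message and also as much information about the other key as the eavesdropper obtains. This takes three lines to prove, and a slightly more general form gives the converse in all three cases.

Several ingredients are taken from earlier work. The use of keys as fictitious messages is from \cite{SKP18}, as is the one-time pad scheme for the strongest eavesdropper, which we leave unchanged. Our converse uses the auxiliary random variables of \cite{SKP18} and isolates a comparison that occurs there inside a sum-rate bound. Randomizing both layers of a superposition code is due to Chia and El Gamal \cite{ChiaElGamal12}, and its strong secrecy to Watanabe and Oohama \cite{WatanabeOohama12}. We prove the secrecy estimate in full, by the Jensen argument used in \cite{Hayashi11,HouKramer13}. The comparison of past outputs of less noisy receivers follows Wang and Nair \cite{WangNair10}. The bounds of \cite{SKP18} of Marton and UV type and its Gaussian extensions are not revisited.

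Section \ref{sec:tools} collects the classical tools and Section \ref{sec:bc} defines the model. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:conclusion} concludes.

\subsection*{Notation}

All alphabets are finite; $\log$ and all information quantities are to base 2, and $\ln$ is the natural logarithm; $X^i=(X_1,\dots,X_i)$ and $X_i^n=(X_i,\dots,X_n)$; $P^n$ is the $n$-fold product of a distribution or channel $P$; $A-B-C$ is a Markov chain; $\oplus$ is bitwise addition modulo 2; an index \emph{of rate $r$} is a string of $\lceil nr\rceil$ bits.

\section{Random Coding and Less Noisy Channels}
\label{sec:tools}

The proofs of the theorems use Fano's inequality, the two textbook facts below, and Lemma \ref{lem:lessnoisy}. None of these concerns keys or secrecy.

\subsection{Random Coding and Cardinality Bounds}

\emph{Random coding theorem} \cite[Secs. 3.1 and 3.2]{ElGamalKim11}. Draw $2^{nr+O(1)}$ codewords independently from $P_A^n$ and send a uniformly chosen one through $P_{B|A}^n$. If $r<I(A;B)$, its index can be decoded with an error probability whose average over the codebook tends to zero. The same holds for $r<I(A;B|V)$ if $V^n\sim P_V^n$ is known to the decoder, the codewords are drawn conditionally independently from $P_{A|V}^n(\cdot|V^n)$, and $V-A-B$.

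\emph{Support lemma} \cite[Appendix C]{ElGamalKim11}. Given $d$ continuous real functions of a distribution on $\sX$, their averages over any mixture of distributions are reproduced by a mixture of at most $d$ distributions.

\subsection{Less Noisy Channels}

\begin{definition}
Let $S$ and $T$ be outputs of a channel with input $X$. Then $S$ is \emph{less noisy} than $T$, written $S\succeq T$, if $I(A;S)\geq I(A;T)$ for all $P_{AX}$ with $A-X-(S,T)$.
\end{definition}

Degradedness $X-S-T$ implies $S\succeq T$. The order carries over to blocks \cite{KoernerMarton77,WangNair10}.

\begin{lemma}
\label{lem:lessnoisy}
Let $S\succeq T$, and let $(S^n,T^n)$ have the conditional law $P_{ST|X}^n(\cdot|X^n)$ given $(A,B,X^n)$. Then
\begin{equation}
I(A;S^n|B)\geq I(A;T^n|B).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For degraded channels this is data processing. The general case is proved in the Appendix.
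\end{IEEEproof}

\section{BC with Independent Secret Keys}
\label{sec:bc}

We use the model of \cite{SKP18}. The channel $P_{Y_1Y_2Z|X}$ is memoryless and has no feedback. Receiver $k\in\{1,2\}$ observes $Y_k^n$ and the eavesdropper observes $Z^n$. The message $M$ and the keys $K_1$ and $K_2$ are mutually independent and uniform on finite sets $\sM$, $\sK_1$, and $\sK_2$.

\begin{definition}
A \emph{code} of length $n$ has a possibly stochastic encoder, which produces $X^n$ from $(M,K_1,K_2)$, and two decoders. Decoder $k$ estimates $M$ from $(Y_k^n,K_k)$ and has average error probability $e_k$. The \emph{leakage} of the code is $\delta\coloneqq I(M;Z^n)$.
\end{definition}

\begin{definition}
A rate $R\geq0$ is \emph{achievable} if for every $\tau>0$ there are key rates $R_1,R_2>0$ and, for all large $n$, codes with $\log|\sM|\geq n(R-\tau)$ and $\log|\sK_k|=nR_k$, such that $e_1,e_2,\delta\to0$ as $n\to\infty$. The \emph{secrecy capacity} $C$ is the supremum of the achievable rates.
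\end{definition}

The key rates may thus be chosen freely. In our constructions it is enough that each key has $O(n)$ bits, since unused bits can be appended to reach exactly $nR_k$ bits for an integer $R_k$.

\section{Main Results}
\label{sec:results}

We state two general bounds and then the three capacity results. Throughout, $U-X-(Y_1,Y_2,Z)$.

\subsection{Two General Bounds}

The first bound needs no ordering of the outputs.

\begin{lemma}
\label{lem:inner}
For every discrete memoryless BC and every $P_{UX}$,
\begin{equation}
C\geq\min\Big\{I(X;Y_1),\;I(U;Y_2),\;\tfrac12\big[I(X;Y_1)+I(U;Y_2)-I(U;Z)\big]\Big\}.
\label{eq:inner}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Section \ref{sec:proof_inner}.
\end{IEEEproof}

For the second bound, associate with a code of length $n$ the number
\begin{equation}
\rho\coloneqq\tfrac1n\big[(1-\max\{e_1,e_2\})\log|\sM|-1-\delta\big].
\end{equation}
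If $R$ is achievable, then for every $\tau>0$ there are codes with $\liminf\rho\geq R-\tau$. Hence a constant that bounds $\rho$ for all codes also bounds $C$.

\begin{lemma}
\label{lem:outer}
Let $T$ be a channel output with $Y_1\succeq T$ and $Z\succeq T$. Every code satisfies
\begin{align}
n\rho&\leq I(M,K_k;Y_k^n),\qquad k=1,2,\label{eq:outer1}\\
n\rho&\leq I(X^n;Y_1^n)-I(M,K_2;T^n).\label{eq:outer2}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Section \ref{sec:proof_outer}.
\end{IEEEproof}

The three theorems below are proved together in Section \ref{sec:proof_theorems}. In each converse, $T$ is the noisier of $Y_1$ and $Z$.

\subsection{Strongest Eavesdropper}

The following contains \cite[Theorem 3]{SKP18}, which assumes $X-Z-Y_1-Y_2$.

\begin{theorem}
\label{the:strong}
If $Z\succeq Y_1\succeq Y_2$, then
\begin{equation}
C=\max_{P_{UX}}\min\big\{I(U;Y_2),\;I(X;Y_1|U)\big\},
\label{eq:strong}
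\end{equation}
and it suffices to take $|\sU|\leq|\sX|+1$.
\end{theorem}

\subsection{Weakest Eavesdropper}

The next statement is \cite[Theorem 7]{SKP18} and contains the degraded case \cite[Theorem 6]{SKP18}. The two legitimate channels need not be comparable.

\begin{theorem}
\label{the:weak}
If $Y_1\succeq Z$ and $Y_2\succeq Z$, then
\begin{equation}
C=\max_{P_X}\min\Big\{I(X;Y_1),\;I(X;Y_2),\;\tfrac12\big[I(X;Y_1)+I(X;Y_2)-I(X;Z)\big]\Big\}.
\label{eq:weak}
\end{equation}
\end{theorem}

For $Y_1=Y_2=Z$ this becomes $C=\max_{P_X}\frac12I(X;Z)$, which is \cite[Theorem 2]{SKP18}.

\subsection{Eavesdropper in the Middle}

For $X-Y_1-Z-Y_2$, formula \eqref{eq:middle1} below is \cite[Theorem 8]{SKP18}. Formula \eqref{eq:middle2} is a by-product of our proof.

\begin{theorem}
\label{the:middle}
If $Y_1\succeq Z\succeq Y_2$, then
\begin{align}
C&=\max_{P_{UX}}\min\Big\{I(U;Y_2),\;\tfrac12\big[I(X;Y_1)+I(U;Y_2)-I(U;Z)\big]\Big\}\label{eq:middle1}\\
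&=\max_{P_{UX}}\min\big\{I(U;Y_2),\;I(X;Y_1)-I(U;Z)\big\},\label{eq:middle2}
\end{align}
and in both formulas it suffices to take $|\sU|\leq|\sX|+1$.
\end{theorem}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:inner}}
\label{sec:proof_inner}

Let $R>0$ be smaller than the right side of \eqref{eq:inner}; if there is no such $R$, there is nothing to prove. The numbers $I(U;Y_2)-R$ and $I(X;Y_1)-R$ are positive and their sum exceeds $I(U;Z)$. Decreasing them slightly gives $r_1,r_2>0$ with
\begin{equation}
R+r_1<I(U;Y_2),\qquad R+r_2<I(X;Y_1),\qquad r_1+r_2>I(U;Z).
\label{eq:rates}
\end{equation}
Put $r_0\coloneqq I(X;Z|U)$.

\subsubsection{Code}
Let $K_1=(J,L)$, and let $M$, $J$, $K_2$, and $L$ have rates $R$, $r_1$, $r_2$, and $r_0$. Draw cloud centers $U^n(m,j,k_2)$ independently from $P_U^n$. Given the centers, draw satellites $X^n(m,j,k_2,l)$ independently from $P_{X|U}^n(\cdot|U^n(m,j,k_2))$. The encoder sends $X^n\coloneqq X^n(M,J,K_2,L)$, whose center we call $U^n$. Averaged over the codebook, $(U^n,X^n,Y_1^n,Y_2^n,Z^n)$ has the law $P_{UXY_1Y_2Z}^n$.

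\subsubsection{Reliability}
Receiver 1 knows $(j,l)$. Its candidates $X^n(m,j,k_2,l)$, indexed by $(m,k_2)$, lie in distinct clouds and are therefore independent with law $P_X^n$. They form a random code of rate $R+r_2$ for the channel $P_{Y_1|X}$.

Receiver 2 knows $k_2$ and uses only the centers $U^n(m,j,k_2)$, indexed by $(m,j)$. After averaging over the satellites, they form a random code of rate $R+r_1$ for the memoryless channel $P_{Y_2|U}$.

By \eqref{eq:rates} and the random coding theorem, $\E[e_1+e_2]\to0$.

\subsubsection{Secrecy}
Each message has $a\geq2^{n(r_1+r_2)}$ clouds with $b\geq2^{nr_0}$ satellites each. For a fixed codebook, the law of $Z^n$ given $M=m$ is
\begin{equation}
q(z^n|m)=\frac1{ab}\sum_{j,k_2,l}P_{Z|X}^n\big(z^n\big|X^n(m,j,k_2,l)\big),
\end{equation}
and the mean of $\log[q(Z^n|M)/P_Z^n(Z^n)]$ is $\delta+D(P_{Z^n}\|P_Z^n)\geq\delta$.

Now let the codebook be random and condition on $(M,K_1,K_2,U^n,X^n,Z^n)$. The output depends on the codebook only through $X^n$. So the other $b-1$ satellites of the transmitted cloud still have law $P_{X|U}^n(\cdot|U^n)$, and the satellites of the other clouds still have law $P_X^n$. The conditional mean of $q(Z^n|M)$ is therefore at most
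\begin{equation}
P_Z^n(Z^n)+\frac1aP_{Z|U}^n(Z^n|U^n)+\frac1{ab}P_{Z|X}^n(Z^n|X^n).
\end{equation}
Jensen's inequality gives
\begin{equation}
\E[\delta]\leq\E\log\Big(1+\prod_{i=1}^nF_i+\prod_{i=1}^nG_i\Big),\qquad
F_i\coloneqq\frac{P_{Z|U}(Z_i|U_i)}{2^{r_1+r_2}P_Z(Z_i)},\quad
G_i\coloneqq\frac{P_{Z|X}(Z_i|X_i)}{2^{r_0+r_1+r_2}P_Z(Z_i)}.
\end{equation}
The pairs $(F_i,G_i)$ are i.i.d., take finitely many positive values, and satisfy
\begin{equation}
\E\log F_1=\E\log G_1=I(U;Z)-r_1-r_2<0.
\end{equation}
Thus $\E[F_1^s]$ and $\E[G_1^s]$ equal 1 and have negative derivative at $s=0$, so both are below 1 for some $s\in(0,1]$. Since $s\ln(1+x+y)\leq(1+x+y)^s-1\leq x^s+y^s$ for $x,y\geq0$, we obtain
\begin{equation}
\E[\delta]\leq\frac{(\E[F_1^s])^n+(\E[G_1^s])^n}{s\ln2}\longrightarrow0.
\end{equation}

For each $n$, choose a codebook for which $e_1+e_2+\delta$ is at most its mean. These codes achieve $R$.
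\done

\begin{remark}
In \cite[Sec. V-G]{SKP18} the satellite index is an encrypted part of the message. Receiver 1 must decode it, and the same part must reach receiver 2 through a second ciphertext in the cloud. This couples the rates of the two layers. Here the satellite index is a piece of $K_1$, and its rate $r_0$ does not appear in \eqref{eq:rates}.
\end{remark}

\subsection{Proof of Lemma \ref{lem:outer}}
\label{sec:proof_outer}

Since $M$ is independent of $K_k$, Fano's inequality gives
\begin{equation}
I(M,K_k;Y_k^n)\geq I(M;Y_k^n|K_k)=\log|\sM|-H(M|Y_k^n,K_k)\geq n\rho+I(M;Z^n).
\label{eq:fano}
\end{equation}
This implies \eqref{eq:outer1}. Next,
\begin{align}
I(X^n;Y_1^n)&\geq I(M,K_1;Y_1^n)+I(K_2;Y_1^n|M,K_1)\label{eq:key1}\\
&\geq n\rho+I(M;Z^n)+I(K_2;Y_1^n|M)\label{eq:key2}\\
&\geq n\rho+I(M;T^n)+I(K_2;T^n|M),\label{eq:key3}
\end{align}
which is \eqref{eq:outer2}. Step \eqref{eq:key1} is data processing and the chain rule. Step \eqref{eq:key2} uses \eqref{eq:fano} and the independence of $M$, $K_1$, and $K_2$, by which $I(K_2;Y_1^n|M,K_1)=I(K_2;K_1,Y_1^n|M)$. Step \eqref{eq:key3} is Lemma \ref{lem:lessnoisy}, applied to $Z\succeq T$ and to $Y_1\succeq T$.
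\done

\subsection{Proof of Theorems \ref{the:strong}--\ref{the:middle}}
\label{sec:proof_theorems}

\subsubsection{Proof of Achievability}
Lemma \ref{lem:inner} with $U=X$ gives the rate \eqref{eq:weak}. If $Y_1\succeq Z\succeq Y_2$, then $I(U;Y_2)\leq I(U;Y_1)\leq I(X;Y_1)$, so the first term of \eqref{eq:inner} is redundant and the lemma gives the rate \eqref{eq:middle1}.

For \eqref{eq:strong} we recall the scheme of \cite{SKP18}. Let $0<R<\min\{I(U;Y_2),I(X;Y_1|U)\}$, give the message and both keys rate $R$, and put $M_k\coloneqq M\oplus K_k$. The pair $(M_1,M_2)$ is uniform and independent of $M$. Draw centers $U^n(m_2)$ and satellites $X^n(m_2,m_1)$ as above and send $X^n(M_2,M_1)$, so that $\delta=0$. By the random coding theorem, both receivers can decode $M_2$, since $R<I(U;Y_2)\leq I(U;Y_1)$. Knowing the center, receiver 1 can then decode $M_1$, since $R<I(X;Y_1|U)$. Receiver $k$ outputs $M_k\oplus K_k$.

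\subsubsection{Proof of the Converse}
Fix a code and put $W\coloneqq(M,K_2)$. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $X\coloneqq X_Q$. For each output $S\in\{Y_1,Y_2,Z\}$, write $S$ for its letter at time $Q$ and $\tilde S\coloneqq(Q,S^{Q-1})$ for its past. Given $X$, $W$, and all three pasts, the letters $(Y_1,Y_2,Z)$ have law $P_{Y_1Y_2Z|X}$. The chain rule and memorylessness give
\begin{align}
\tfrac1nI(X^n;S^n)&=H(S|\tilde S)-H(S|X)=I(X;S)-I(\tilde S;S),\label{eq:chainX}\\
\tfrac1nI(W;S^n)&=I(W;S|\tilde S)=I(W,\tilde S;S)-I(\tilde S;S).\label{eq:chainW}
\end{align}
If $S\succeq T$, Lemma \ref{lem:lessnoisy} for length $i-1$ with $A=T_i$ gives $I(T_i;T^{i-1}|B)\leq I(T_i;S^{i-1}|B)$, both for $B=W$ and for constant $B$. Averaging over $i$ and adding $I(B,Q;T)$ to both sides yields
\begin{align}
I(W,\tilde T;T)&\leq I(W,\tilde S;T),\label{eq:past1}\\
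I(\tilde T;T)&\leq I(\tilde S;T)\leq I(\tilde S;S),\label{eq:past2}
\end{align}
where the last step is the definition of $S\succeq T$.

\emph{Strongest eavesdropper and eavesdropper in the middle.}
Take $T=Y_1$ for Theorem \ref{the:strong} and $T=Z$ for Theorem \ref{the:middle}. In both cases Lemma \ref{lem:outer} applies and $Y_1\succeq T\succeq Y_2$. Put $U\coloneqq(W,\tilde T)$. Inserting \eqref{eq:chainX} and \eqref{eq:chainW} into the lemma gives
\begin{align}
\rho&\leq I(W,\tilde Y_2;Y_2)\leq I(U;Y_2),\\
\rho&\leq I(X;Y_1)-I(\tilde Y_1;Y_1)-I(U;T)+I(\tilde T;T)\leq I(X;Y_1)-I(U;T),
\end{align}
by \eqref{eq:past1} for $T\succeq Y_2$ and \eqref{eq:past2} for $Y_1\succeq T$. For $T=Y_1$ the last expression is $I(X;Y_1|U)$, which proves \eqref{eq:strong}.

For $T=Z$ we find that $C$ is at most \eqref{eq:middle2}. Since $\min\{x,y\}\leq\min\{x,\frac12(x+y)\}$, this is at most \eqref{eq:middle1}, which is achievable. Hence both expressions equal $C$.

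\emph{Weakest eavesdropper.}
Take $T=Z$. By \eqref{eq:outer1}, data processing, and \eqref{eq:chainX}, we have $\rho\leq I(X;Y_k)$ for $k=1,2$. Adding \eqref{eq:outer1} for $k=2$ to \eqref{eq:outer2} gives
\begin{align}
2n\rho&\leq I(X^n;Y_1^n)+I(W;Y_2^n)-I(W;Z^n)\\
&\leq I(X^n;Y_1^n)+I(X^n;Y_2^n)-I(X^n;Z^n)\label{eq:weak1}\\
&\leq n\big[I(X;Y_1)+I(X;Y_2)-I(X;Z)\big].\label{eq:weak2}
\end{align}
In \eqref{eq:weak1} we added $I(X^n;Y_2^n|W)-I(X^n;Z^n|W)$, which is nonnegative by Lemma \ref{lem:lessnoisy}. Step \eqref{eq:weak2} follows from \eqref{eq:chainX} and from \eqref{eq:past2} for $Y_2\succeq Z$. This proves \eqref{eq:weak}.

\subsubsection{Cardinality Bound}
Apply the support lemma to $|\sX|-1$ input probabilities and the entropies of the outputs $Y_2$ and $T$. This replaces $U$ by a variable with at most $|\sX|+1$ values and preserves $P_X$, $I(U;Y_2)$, and $I(U;T)$, hence every term of \eqref{eq:strong}, respectively of \eqref{eq:middle1} and \eqref{eq:middle2}. All maxima are then attained by compactness.
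\done

\begin{remark}
Lemma \ref{lem:outer} also gives the remaining discrete capacity result for this model in \cite[Theorem 5]{SKP18}, without an outer bound of UV type. Suppose that $X-Z-(Y_1,Y_2)$ and that $Y_1$ and $Y_2$ are functions of $X$. Let receiver 1 observe $(Y_1,Y_2)$, keep its decoder, and take $T=Y_2$. The sum of \eqref{eq:outer1} for $k=2$ and \eqref{eq:outer2} reads $2n\rho\leq I(X^n;Y_1^n,Y_2^n)\leq nH(Y_1,Y_2)$. For the original channel, \eqref{eq:fano} gives $\rho\leq H(Y_k)$. Thus
\begin{equation}
C\leq\max_{P_X}\min\big\{H(Y_1),\;H(Y_2),\;\tfrac12H(Y_1,Y_2)\big\}.
\end{equation}
Equality follows, as in \cite{SKP18}, by sending $M\oplus K_k$ to receiver $k$. Indeed, a deterministic BC carries independent messages at any rates $r_k<H(Y_k)$ with $r_1+r_2<H(Y_1,Y_2)$ \cite[Sec. 8.3]{ElGamalKim11}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have rederived the secrecy capacity of the discrete memoryless BC with two independent keys of unrestricted rate, under three less noisy orderings that include all the degraded ones. When one receiver is less noisy than the eavesdropper and the other is comparable with it, the keys need only serve as codebook indices. In particular, the middle case does not require a hybrid of encryption and wiretap coding. Whether the code of Section \ref{sec:proof_inner} leads to optimal schemes under prescribed key rates is not settled here.

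\appendix[Proof of Lemma \ref{lem:lessnoisy}]

We exchange one output letter at a time, as in \cite[Lemma 1]{WangNair10}. Put $V_i\coloneqq(B,S^{i-1},T_{i+1}^n)$. By the chain rule,
\begin{equation}
I(A;S^i,T_{i+1}^n|B)-I(A;S^{i-1},T_i^n|B)=I(A;S_i|V_i)-I(A;T_i|V_i).
\end{equation}
Given $(A,V_i,X_i)$, the pair $(S_i,T_i)$ has law $P_{ST|X}(\cdot|X_i)$. Applying $S\succeq T$ for each value of $V_i$ shows that the right side is nonnegative. Summed over $i=1,\dots,n$, the left side telescopes to $I(A;S^n|B)-I(A;T^n|B)$.
\done

\end{document}
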